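\documentclass[final,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\tnorm}{\mathcal{T}}
\newcommand{\imp}{\mathcal{I}}
\newcommand{\fpwset}{\widetilde{\mathcal{P}}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\apr}{\underline{apr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\minc}{minc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}
\title{On the Trade-Off between Granular Representation and Noise Tolerance in Fuzzy Quantifier-Based Fuzzy Rough Sets}
\author{Claude}
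\date{Autonomous unpublished manuscript}

\begin{abstract}
Fuzzy quantifier-based fuzzy rough sets (FQFRS) are expected to do two things: tolerate noise, and produce approximations that are granularly representable, i.e., free of inconsistencies. In this paper, we show that these aims conflict for every quantifier that is fixed before the dataset is seen, and we determine the exact trade-off. Consider the \L ukasiewicz t-norm and random datasets of dimension at most \(d\), with two mutually dissimilar classes and labels that are wrong with probability at most \(\eta\in(0,1/2)\). Put \(\theta=(\eta/(1-\eta))^{1/d}\). As the number of instances grows, the smallest worst-case mean error with which a granular FQFRS recovers the noise-free lower approximation is exactly \(\theta/2\). For large \(d\), this approaches the error of a constant. If \(\theta\geq 1/2\) and inconsistencies of size \(\varepsilon\leq\theta\) are allowed, the smallest error is exactly \((\theta-\varepsilon)/2\). Explicit quantifiers attain these values. For every continuous Archimedean t-norm, we also characterize the large-sample limits of granular FQFRS on compact atomless distributions with everywhere noisy labels. Finally, the conflict disappears for Choquet- and Sugeno-based fuzzy rough sets with a suitable measure computed from the whole dataset.
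\end{abstract}
\end{frontmatter}

\section{Introduction}
Fuzzy rough sets (FRS) \cite{dubois} approximate a concept by means of a gradual indiscernibility relation. Their lower approximation is a union of fuzzy granules \cite{degang}, and can therefore be read as a consistent set of rules. It is also fragile, since one wrong label can destroy it in a whole neighbourhood.

Fuzzy quantifier-based fuzzy rough sets (FQFRS) \cite{fqfrs} respond to this fragility by evaluating a statement such as ``most elements similar to \(y\) are in \(A\)''. Any rule that computes the membership of \(y\) from the concept and the similarities to \(y\) has this form. Examples are vaguely quantified rough sets \cite{vqrs}, OWA-based FRS \cite{owa}, and the WOWA and YWI models \cite{fqfrs}.

Palangeti\'c et al.\ \cite{palowa} proved that OWA-based FRS remain granularly representable for D-convex left-continuous t-norms. Theerens and Cornelis \cite{source} extended this to Choquet-based FRS, and to Sugeno-based FRS for all left-continuous t-norms. They also found that the WOWA and YWI models are not granular, although the inconsistencies they observed were small. They asked for granular models with a weighting on the first argument, and for weaker versions of granularity. Behind both requests lies one question: can a well-chosen quantifier remove noise and inconsistency together, at least approximately?

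In this paper, we answer this question for all quantifiers at once, provided that the quantifier is fixed before the dataset is seen. Our main result (Theorem \ref{thm:main}) uses the \L ukasiewicz t-norm and a very easy task. Two classes in dimension at most \(d\) have mutual similarity zero, and each label is wrong with probability at most \(\eta\in(0,1/2)\). Let \(\err(\Q)\) be the worst large-sample mean error of a model \(\Q\) in recovering the noise-free lower approximation, and let \(\inc(\Q)\) be the largest inconsistency that it can produce on large datasets. Whenever the right-hand side is at least \(1/2\), we have
\begin{equation}\label{eq:main}
2\err(\Q)+\inc(\Q)\geq\left(\frac{\eta}{1-\eta}\right)^{1/d},
\end{equation}
and every division of the right-hand side between the two terms is attained. For granular models the bound holds, and is attained, for all \(d\) and \(\eta\). With ten attributes and \(5\%\) label noise, every granular FQFRS thus has an error of at least \(0.37\), while the constant \(1/2\) has error \(0.5\). Allowing inconsistencies of \(0.05\), the largest in the counterexamples of \cite{source}, only gains \(0.025\).

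We add three results. Theorem \ref{thm:limit} explains the obstruction for every continuous Archimedean t-norm: on compact atomless distributions with everywhere noisy labels, the limits of granular FQFRS are exactly the sets that are granular for an explicit coarser relation. Theorem \ref{thm:mean} gives a counterpart of \eqref{eq:main} for the mean inconsistency measured in the experiments of \cite{source}, with a pointwise error in place of the mean error. Theorem \ref{thm:escape} shows that the data-dependent measures of \cite{choquet} can solve our task with vanishing error and no inconsistency.

Earlier comparisons of robust FRS \cite{deer,hu} proceed model by model, through algebraic properties and experiments. The granular approximations of \cite{palml} have a statistical foundation, but they solve an optimization problem involving the whole relation and are not FQFRS in the above sense. We know of no earlier lower bound that covers all quantifiers. Our tools include distance profiles \cite{memoli,dubey}, McShane's extension formula \cite{mcshane} and Strassen's coupling theorem \cite{strassen}. The role of the dimension is related to the concentration of distances \cite{beyer}, but that effect alone is not the obstruction, since a non-granular FQFRS solves our task with error zero.

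Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:limits} describes granular FQFRS on large datasets, and Section \ref{sec:tradeoff} proves the trade-off. Section \ref{sec:other} treats mean inconsistency and data-dependent measures. Section \ref{sec:conclusion} closes with open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fuzzy rough sets and granular representation}
We write \(X_n=\{1,\dots,n\}\), denote the fuzzy sets on \(X_n\) by \(\fpwset(X_n)\), and identify crisp sets with their indicator functions. Throughout, \(\tnorm\) is a continuous Archimedean t-norm and \(\imp\) its residual implicator. Such a t-norm has a continuous, strictly decreasing generator \(\varphi:[0,1]\to[0,\infty]\) with \(\varphi(1)=0\) \cite{kmp}. With \(\psi(t)=\varphi^{-1}(\min(t,\varphi(0)))\), we have
\[\tnorm(\alpha,\beta)=\psi(\varphi(\alpha)+\varphi(\beta)),\qquad \tnorm(\psi(s),\psi(t))=\psi(s+t).\]
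A fuzzy relation \(R\) is a \(\tnorm\)-equivalence relation (reflexive, symmetric and \(\tnorm\)-transitive) if and only if \(\rho=\varphi\circ R\) is a pseudometric, possibly with infinite values. Its foresets are \(Ry(x)=R(x,y)\), and the classical lower approximation is
\[\apr_R(A)(y)=\min_x\imp(R(x,y),A(x)).\]
A fuzzy set is \emph{granularly representable} if it is a union of granules \(\tnorm(\lambda,Ry)\), \(\lambda\in[0,1]\).

\begin{prop}[\cite{degang}]
A fuzzy set \(L\) is granularly representable with respect to a \(\tnorm\)-equivalence relation \(R\) if and only if \(\tnorm(R(x,y),L(y))\leq L(x)\) for all \(x,y\).
\end{prop}

We therefore measure the inconsistency of \(L\) by
\[\inc_R(L)=\max_{x,y}\big[\tnorm(R(x,y),L(y))-L(x)\big]\geq0.\]
For the \L ukasiewicz t-norm \(\tnorm_L\) we take \(\varphi(\alpha)=1-\alpha\). Then \(\rho=1-R\) and
\[\inc_R(L)=\max_{x,y}\big[L(y)-L(x)-\rho(x,y)\big]=\max_y\big[L(y)-\apr_R(L)(y)\big].\]
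The last difference is the one examined in \cite[Section 5]{source}.

\subsection{Fuzzy quantifier-based fuzzy rough sets}
\begin{defn}
A \emph{model} is a sequence \(\Q=(\Q_n)\) of Borel measurable maps \(\Q_n:\fpwset(X_n)^2\to[0,1]\). As in \cite{fqfrs}, its lower approximation is \(y\mapsto\Q_n(Ry,A)\). We let \(\inc(\Q_n)\) be the supremum of the inconsistency of this fuzzy set over all \(\tnorm\)-equivalence relations \(R\) and all \(A\), and put
\[\inc(\Q)=\limsup_n\inc(\Q_n).\]
The model is \emph{granular} if \(\inc(\Q_n)=0\) for every \(n\).
\end{defn}
No symmetry, monotonicity or continuity is assumed. The quantifier may be tuned to the number of instances, the dimension and the noise level, but it sees the dataset only through its two arguments. Choquet- and Sugeno-based FRS are models when their measures are fixed in advance.

\subsection{Random datasets}
\begin{defn}
A \emph{source} \((\Omega,\rho,\nu,p)\) consists of a compact metric space with \(\rho\leq\varphi(0)\), a Borel probability measure \(\nu\) of full support, and a Borel function \(p:\Omega\to[0,1]\). It is \emph{regular} if \(\nu\) has no atoms and \(0<p<1\) everywhere.
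\end{defn}
A source defines a random instance \((Z,Y)\), where \(Z\) has law \(\nu\) and the label \(Y\in\{0,1\}\) satisfies \(\Prob(Y=1\mid Z)=p(Z)\). Independent copies \((Z_k,Y_k)\), \(k\in X_n\), form a dataset, with relation \(R_n(k,l)=\psi(\rho(Z_k,Z_l))\) and observed concept \(A_n(k)=Y_k\). We write
\[L_n(k)=\Q_n(R_nk,A_n).\]

The \emph{profile} \(P_x\) of \(x\in\Omega\) is the law of \((\rho(x,Z),Y)\). It is a labelled version of the distance profiles of \cite{memoli,dubey}, and is determined by
\[F_x^a(r)=\Prob(\rho(x,Z)\leq r,\ Y=a).\]

An \emph{array} is a pair \((u,A)\), where \(u\in[0,\varphi(0)]^n\) has finite coordinates and \(A\subseteq X_n\) is crisp. Its \(k\)th entry is \((u_k,A(k))\), and its value is \(q_n(u,A)=\Q_n(\psi\circ u,A)\). The \emph{view} \(V_n(x,a)\) is the random array with the entry \((0,a)\) at a uniformly random position, and independent entries of law \(P_x\) elsewhere. This is the input that the quantifier receives at an instance with location \(x\) and label \(a\). Hence, for bounded Borel \(\Phi\),
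\begin{equation}\label{eq:view}
\E\,\frac1n\sum_{k=1}^n\Phi(L_n(k),Z_k)=\E\,\Phi\big(q_n(V_n(Z,Y)),Z\big).
\end{equation}
We denote the expected membership degree by \(m_n(x,a)=\E\,q_n(V_n(x,a))\).

\begin{defn}
The \emph{profile distance} \(W(x,y)\) is the least \(t\geq0\) such that \(F_x^a(r)\leq F_y^a(r+t)\) and \(F_y^a(r)\leq F_x^a(r+t)\) for all \(r\geq 0\) and \(a\in\{0,1\}\).
\end{defn}
This is a pseudometric, and \(W\leq\rho\) by the triangle inequality. It is realized by the \emph{quantile coupling}: draw a label \(a\) with the law of \(Y\), draw \(\zeta\) uniformly from \((0,\Prob(Y=a))\), and put
\[u=\min\{r:F_x^a(r)\geq\zeta\},\qquad v=\min\{r:F_y^a(r)\geq\zeta\}.\]
Then \((u,a)\) has law \(P_x\), \((v,a)\) has law \(P_y\), and \(|u-v|\leq W(x,y)\).

We will use two further standard facts.

\begin{prop}[\cite{strassen}]\label{prop:strassen}
Let \(F\) and \(G\) be finite Borel measures of equal mass on \([0,1]\), and let \(K\subseteq[0,1]^2\) be closed. Suppose that, for every closed \(E\),
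\[F(E)\leq G(\{v:(u,v)\in K\text{ for some }u\in E\}).\]
Then some measure supported on \(K\) has marginals \(F\) and \(G\).
\end{prop}

\begin{lem}\label{lem:plant}
Take \(m\) independent samples of a law \(P\), and replace a uniformly chosen one by an independent sample of \(P(\,\cdot\mid E)\), where \(P(E)=\pi>0\). This changes the joint law by at most \(1/(2\sqrt{m\pi})\) in total variation.
\end{lem}
\begin{proof}
The new law has density \(N/(m\pi)\) with respect to the old one, where \(N\) counts the samples in \(E\). Under the old law, \(N\) has mean \(m\pi\) and variance at most \(m\pi\). Thus \(\frac12\E|N/(m\pi)-1|\leq1/(2\sqrt{m\pi})\).
\end{proof}

\section{Granularity of fuzzy quantifier-based fuzzy rough sets on large datasets}\label{sec:limits}
In this section, we determine which fuzzy sets a granular model can produce in the limit. Granularity only compares two foresets of the same relation. However, one quantifier has to serve all relations, so we can compare other pairs of foresets by passing through auxiliary datasets.

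\begin{defn}
Two vectors \(u,v\in[0,\varphi(0)]^n\) with finite coordinates form a \emph{step of length \(t\)} if there are positions \(i\neq j\) with \(u_i=v_j=0\) and \(u_j=v_i=t\), and
\[|u_k-v_k|\leq t\leq u_k+v_k\qquad\text{for all }k.\]
\end{defn}

\begin{lem}\label{lem:step}
If \(u\) and \(v\) form a step of length \(t\), then for every crisp \(A\),
\[\tnorm(\psi(t),q_n(u,A))\leq q_n(v,A)+\inc(\Q_n).\]
\end{lem}
\begin{proof}
Choose points \(z_i,z_j\) at distance \(t\) in any normed plane. On the circle of radius \(u_k\) around \(z_i\), the distance to \(z_j\) takes all values in \([|u_k-t|,u_k+t]\). This interval contains \(v_k\), so there is a point \(z_k\) at distance \(u_k\) from \(z_i\) and \(v_k\) from \(z_j\). The \(\tnorm\)-equivalence relation \(R(k,l)=\psi(\|z_k-z_l\|)\) satisfies \(Ri=\psi\circ u\), \(Rj=\psi\circ v\) and \(R(i,j)=\psi(t)\).
\end{proof}
Our lower bounds use \(\inc(\Q_n)\) only through this lemma. They therefore remain true if consistency is required only for crisp concepts on datasets with two attributes.

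\begin{lem}\label{lem:chain}
Let \(u,v\in[0,\varphi(0)]^n\) have finite coordinates.
\begin{enumerate}[(a)]
\item If \(u_i=v_i=0\) and \(u_j=v_j=t>0\) for some \(i,j\), then \(u\) and \(v\) are joined by a chain of steps of length \(t\), with total length at most \(\|u-v\|_\infty+4t\).
\item Let \(0<h_0\leq h\), and let \(i,i',j,j'\) be distinct positions with
\[u_i=v_{i'}=0,\qquad u_{i'}\leq h,\qquad u_j,v_j,u_{j'},v_{j'}\in[h_0,h].\]
Then \(u\) and \(v\) are joined by a chain of total length at most \(\|u-v\|_\infty+11h\), in which every step but the first has length at least \(h_0\).
\end{enumerate}
\end{lem}
\begin{proof}
(a) We may assume \(u\neq v\). Let \(m\) be the least even integer with \(mt\geq\|u-v\|_\infty\). For \(s=0,\dots,m\), let \((w^s_i,w^s_j)\) be \((t,0)\) if \(s\) is even and \((0,t)\) if \(s\) is odd, and put
\[w^s_k=\Big(1-\frac sm\Big)\max(u_k,t)+\frac sm\max(v_k,t),\qquad k\neq i,j.\]
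These last coordinates are at least \(t\), and they change by at most \(t\) between consecutive vectors of the sequence \(u,w^0,\dots,w^m,v\). The sequence is therefore a chain of \(m+2\) steps of length \(t\), and \((m+2)t\leq\|u-v\|_\infty+4t\).

(b) Put \(w_{i'}=0\) and \(w_k=\max(u_k,u_{i'})\) for \(k\neq i'\). Then \(u\) and \(w\) form a step of length \(u_{i'}\leq h\), and we have \(\|u-w\|_\infty\leq h\) and \(w_j\in[h_0,h]\). Let \(v'\) be \(v\) with its \(j\)th coordinate replaced by \(w_j\). By (a) at the positions \(i',j\), we can join \(w\) to \(v'\) with total length at most \(\|u-v\|_\infty+5h\). By (a) at the positions \(i',j'\), we can join \(v'\) to \(v\) with total length at most \(5h\).
\end{proof}

\begin{prop}\label{prop:couple}
Consider a regular source and a model with \(\inc(\Q)=0\). Let \(x,y\in\Omega\), \(a,b\in\{0,1\}\) and \(h>0\). There are random arrays \(U_n\) and \(U_n'\), whose laws are at total variation distance \(o(1)\) from those of \(V_n(x,a)\) and \(V_n(y,b)\), such that with probability tending to one
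\[\tnorm\big(\psi(W(x,y)+12h),q_n(U_n)\big)\leq q_n(U_n')+h.\]
\end{prop}
\begin{proof}
By regularity, the four functions \(F_x^0,F_x^1,F_y^0,F_y^1\) vanish at \(0\) and are positive at \(h\). Choose distinct positions \(i,i'\) uniformly at random, and fill the arrays as follows.
\begin{itemize}
\item In \(U_n\), place \((0,a)\) at \(i\). At \(i'\), place a sample of \(P_x\) conditioned on \([0,h]\times\{b\}\).
\item In \(U'_n\), place \((0,b)\) at \(i'\). At \(i\), place a sample of \(P_y\) conditioned on \([0,h]\times\{a\}\).
\item At the other positions, use independent copies of the quantile coupling.
\end{itemize}
Lemma \ref{lem:plant} gives the claim about the laws. The labels of the two arrays agree, so \(U_n=(u,A)\) and \(U'_n=(v,A)\), with \(\|u-v\|_\infty\leq W(x,y)+h\).

With positive probability, both distances of the quantile coupling lie in \((0,h]\). The same is then true of \([h_0,h]\) for some \(h_0>0\). Hence Lemma \ref{lem:chain}(b) applies with probability tending to one. It gives a chain from \(u\) to \(v\) with step lengths \(t_1,\dots,t_m\), where \(\sum_s t_s\leq W(x,y)+12h\) and \(m\) is bounded independently of \(n\). Apply Lemma \ref{lem:step} to each step. Since \(\tnorm\) is associative, monotone and uniformly continuous, and \(\inc(\Q_n)\to0\), we obtain
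\[\tnorm\big(\psi(t_1+\dots+t_m),q_n(u,A)\big)\leq q_n(v,A)+o(1),\]
uniformly over such chains.
\end{proof}

We say that a model \emph{converges} on a source to a Borel function \(f:\Omega\to[0,1]\) if \(\E\frac1n\sum_k|L_n(k)-f(Z_k)|\to0\).

\begin{thm}\label{thm:limit}
Let \(\tnorm\) be a continuous Archimedean t-norm. For a regular source and a Borel function \(f:\Omega\to[0,1]\), the following are equivalent:
\begin{enumerate}[(i)]
\item some granular model converges to \(f\);
\item some model with \(\inc(\Q)=0\) converges to \(f\);
\item \(f\) agrees almost everywhere with a function \(g:\Omega\to[0,1]\) such that
\begin{equation}\label{eq:coarse}
\tnorm\big(\psi(W(x,y)),g(x)\big)\leq g(y)\qquad\text{for all }x,y\in\Omega.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). By \eqref{eq:view} and \(p>0\), there are a subsequence and a set \(\Omega'\) of full measure such that \(q_n(V_n(x,1))\to f(x)\) in probability for every \(x\in\Omega'\). Applying Proposition \ref{prop:couple} and letting \(h\to0\), we see that \(f\) satisfies \eqref{eq:coarse} on \(\Omega'\). The function
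\[g(y)=\sup_{x\in\Omega'}\tnorm\big(\psi(W(x,y)),f(x)\big)\]
therefore equals \(f\) on \(\Omega'\). It satisfies \eqref{eq:coarse} by the triangle inequality for \(W\). This proves (iii).

Assume (iii). Note that \(g\) is continuous, because \(W\leq\rho\). Call an array \((w,A)\) \emph{\(x\)-typical} if
\[\Big|\tfrac1n\big|\{k:w_k\leq r,\ A(k)=a\}\big|-F_x^a(r)\Big|\leq n^{-1/4}\qquad\text{for all }r,a.\]
In the manner of McShane \cite{mcshane}, we define
\[\Q_n(U,A)=\sup\big\{\tnorm\big(\psi(\|\varphi\circ U-w\|_\infty),g(x)\big):x\in\Omega,\ (w,A)\text{ is }x\text{-typical}\big\},\]
with value \(0\) if the set is empty, in particular if \(A\) is not crisp. This is lower semicontinuous in \(U\), hence Borel. For every \(\tnorm\)-equivalence relation \(R\), the triangle inequality gives
\[\|\varphi\circ Rj-w\|_\infty\leq\|\varphi\circ Ri-w\|_\infty+\varphi(R(i,j)),\]
so the model is granular.

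Fix \(y\in\Omega\) and a label \(b\). By the Dvoretzky--Kiefer--Wolfowitz inequality, \(V_n(y,b)\) is \(y\)-typical with probability tending to one. On \(y\)-typical arrays we have \(q_n\geq g(y)\). By \eqref{eq:view} and dominated convergence, it remains to show that \(q_n\leq g(y)+o(1)\) uniformly on these arrays.

Suppose not. Then there is a \(\gamma>0\) such that, for infinitely many \(n\), some \(y\)-typical \((u,A)\) and some \(x_n\)-typical \((w,A)\) satisfy
\[\tnorm(\psi(t_n),g(x_n))\geq g(y)+\gamma,\qquad t_n=\|u-w\|_\infty.\]
The \(t_n\) are bounded because \(\psi(t_n)\geq\gamma\), so we may assume \(t_n\to t\) and \(x_n\to x\). Typicality and the triangle inequality give
\[F_y^a(r)\leq F_x^a\big(r+t_n+\rho(x,x_n)\big)+2n^{-1/4},\]
and the same inequality with \(F_x^a\) and \(F_y^a\) exchanged. By right-continuity, \(W(x,y)\leq t\). But \(\tnorm(\psi(t),g(x))\geq g(y)+\gamma\), which contradicts \eqref{eq:coarse}.
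\end{proof}

The limits are thus the sets that are consistent with \(\psi\circ W\), a \(\tnorm\)-equivalence relation containing \(\psi\circ\rho\). Label noise can make it far larger. From now on, \(d\) is a positive integer, \(0<\eta<1/2\), and
\[\theta=\Big(\frac{\eta}{1-\eta}\Big)^{1/d},\qquad \delta=1-\theta\leq\frac1d\ln\frac{1-\eta}{\eta}.\]

\begin{lem}\label{lem:close}
Consider a source of diameter \(D\) with \(\eta\leq p\leq1-\eta\). Suppose that, for some \(c>0\) and all \(0\leq r<D\), the closed balls of radius \(r\) around \(x\) and \(y\) have measure \(cr^d\). Then \(W(x,y)\leq\delta D\).
\end{lem}
\begin{proof}
For \(r<\theta D\) we have
\[F_x^a(r)\leq(1-\eta)cr^d=\eta c(r/\theta)^d\leq F_y^a(r/\theta)\leq F_y^a(r+\delta D).\]
For \(r\geq\theta D\) we have \(F_y^a(r+\delta D)=\Prob(Y=a)\geq F_x^a(r)\). The roles of \(x\) and \(y\) can be exchanged.
\end{proof}

\begin{cor}
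Let \(\Omega\) be the torus \((\mathbb{R}/2D\mathbb{Z})^d\), with \(0<D\leq\varphi(0)\) finite, carrying the maximum distance and the uniform measure. Let \(\eta\leq p\leq1-\eta\). If a model with \(\inc(\Q)=0\) converges to \(f\), then \(\tnorm(\psi(\delta D),f(x))\leq f(y)\) for all \(x,y\) outside a null set. For \(\tnorm_L\), this gives \(|f(x)-f(y)|\leq\delta\).
\end{cor}
\begin{proof}
Balls of radius \(r<D\) have measure \((r/D)^d\). Combine Theorem \ref{thm:limit} with Lemma \ref{lem:close}.
\end{proof}
The corollary applies to every Borel concept on the torus whose labels are flipped with probability \(\eta\). In high dimension, any limit is nearly constant, whatever the concept was.

\section{Granularity versus noise tolerance}\label{sec:tradeoff}
In this section, we prove the exact trade-off between error and inconsistency. For the rest of the paper \(\tnorm=\tnorm_L\), so that \(R=1-\rho\). We write \(B(x,r)\) for open balls.

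\subsection{Setup}
\begin{defn}
A \emph{\((d,\eta)\)-problem} is a source together with a concept \(C\subseteq\Omega\) such that
\begin{itemize}
\item \(\rho(x,y)=1\) whenever \(x\in C\) and \(y\notin C\);
\item \(|p(x)-C(x)|\leq\eta\) for all \(x\);
\item \(\nu(B(x,r))\geq r^d\,\nu(B(x,1))\) for all \(x\) and \(0<r\leq1\).
\end{itemize}
\end{defn}
By the first condition, the noise-free data are consistent and \(C\) is its own classical lower approximation. The second is the bounded noise condition of \cite{massart}. The third expresses that the dimension is at most \(d\).

The \emph{mean error} and the \emph{pointwise error} of a model are
\begin{align*}
\err(\Q)&=\sup\ \limsup_n\ \E\,\frac1n\sum_{k=1}^n|L_n(k)-C(Z_k)|,\\
\Err(\Q)&=\sup\ \sup_{x,a}\ \limsup_n\ \E\,|q_n(V_n(x,a))-C(x)|,
\end{align*}
where the outer suprema run over all \((d,\eta)\)-problems. By \eqref{eq:view} and Fatou's lemma, \(\err(\Q)\leq\Err(\Q)\).

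\begin{example}[Two-body problem]\label{ex:two}
Fix any norm on \(\mathbb{R}^d\) and let \(\rho(x,y)=\min(1,\|x-y\|)\). Let \(\Omega\) consist of two translates \(\Omega_0,\Omega_1\) of a convex body, at distance at least \(1\) from each other. Take \(\nu\) uniform, \(C=\Omega_1\), and \(|p-C|=\eta\). The homothety with centre \(x\) and ratio \(r\) maps \(B(x,1)\) into \(B(x,r)\), so this is a \((d,\eta)\)-problem. Its source is regular, and both labels have probability \(1/2\).

Call a point \emph{deep} if its unit ball in \(\mathbb{R}^d\) lies in \(\Omega\), and let \(c\) be the measure of such a ball. For deep \(x\in\Omega_1\), deep \(y\in\Omega_0\) and \(r<1\), we have
\begin{equation}\label{eq:profiles}
F_x^1(r)=F_y^0(r)=(1-\eta)cr^d,\qquad F_x^0(r)=F_y^1(r)=\eta cr^d.
\end{equation}
When the body is dilated, the measure \(\kappa\) of the set of deep points tends to \(1\).
\end{example}

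\subsection{A lower bound for all quantifiers}
A chain accumulates the inconsistency of the model once per step. To obtain a sharp bound, we must join the views from \(x\) and \(y\) in a single step. The quantile coupling cannot do this, because it violates \(t\leq u+v\) at small distances. The next lemma provides a coupling that respects all triangle inequalities.

\begin{lem}\label{lem:triangle}
Let \(\theta\geq1/2\) and \(\delta\leq t<1\). Let \(F\) and \(G\) be finite Borel measures of equal mass on \([0,1]\), with \(F([0,r])=r^d\) and \(G([0,r])=(\theta r)^d\) for \(r<1\). Then they have a coupling supported on \(\{(u,v):|u-v|\leq t\leq u+v\}\).
\end{lem}
\begin{proof}
The admissible partners of \(u\) form the interval
\[J(u)=\big[\,|t-u|,\ \min(1,t+u)\,\big],\]
which has positive length unless \(u=0\). For closed \(E\), the compact set \(\bigcup_{u\in E}J(u)\) thus has countably many components, each a closed interval. Summing over the components, we see that Proposition \ref{prop:strassen} applies as soon as
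\[F(E_{\alpha\beta})\leq G([\alpha,\beta]),\qquad\text{where }E_{\alpha\beta}=\{u:J(u)\subseteq[\alpha,\beta]\},\]
for all \(0\leq\alpha\leq\beta\leq1\). Since \((r+l)^d-r^d\geq l^d\), a subinterval of \([0,1)\) of length \(l\) has \(F\)-measure at least \(l^d\) and \(G\)-measure at least \((\theta l)^d\). We distinguish three cases.

\emph{Case 1: \(\beta=1\).} The set \(E_{\alpha\beta}\) misses \((t-\alpha,t+\alpha)\cap(0,1)\). This interval has length \(\min(t,\alpha)+\min(1-t,\alpha)\geq\alpha\). Hence the complement of \(E_{\alpha\beta}\) has \(F\)-measure at least \(\alpha^d\geq G([0,\alpha))\). The claim follows because the total masses are equal.

\emph{Case 2: \(\beta<1\) and \(\beta-t\geq t+\alpha\).} Here \(E_{\alpha\beta}\subseteq[0,\beta-t]\setminus(t,t+\alpha)\). From \(t\geq(1-\theta)\beta\) we get \(\beta-t\leq\theta\beta\), so
\[F(E_{\alpha\beta})\leq(\beta-t)^d-\alpha^d\leq(\theta\beta)^d-(\theta\alpha)^d=G([\alpha,\beta]).\]

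\emph{Case 3: \(\beta<1\) and \(\beta-t<t+\alpha\).} Every \(u\in E_{\alpha\beta}\) satisfies \(u\leq\beta-t\) and \(|u-t|\geq\alpha\), hence \(u\leq s:=\min(t-\alpha,\beta-t)\). If \(s<0\), the set is empty. Otherwise \(\beta-\alpha\geq2s\), and \(\theta\geq1/2\) yields
\[G([\alpha,\beta])\geq(2\theta s)^d\geq s^d\geq F(E_{\alpha\beta}).\qedhere\]
\end{proof}

\begin{prop}\label{prop:lower}
Let \(\theta\geq1/2\), and let \(x\in\Omega_1\) and \(y\in\Omega_0\) be deep points of a two-body problem. For every model, all labels \(a,b\), all \(n\geq2\) and all \(0<h<\theta\), we have
\[m_n(x,a)-m_n(y,b)\leq\delta+\inc(\Q_n)+h+\frac{1}{\sqrt{(n-1)\eta ch^d}}.\]
\end{prop}
\begin{proof}
Fix \(t\in[\delta,\delta+h]\). By \eqref{eq:profiles}, Lemma \ref{lem:triangle} applies to the parts of \(P_x\) and \(P_y\) with label \(1\), after division by \((1-\eta)c\). With \(x\) and \(y\) exchanged, it applies to the parts with label \(0\). We obtain a coupling of \(P_x\) and \(P_y\) under which the labels agree and the distances satisfy \(|u-v|\leq t\leq u+v\).

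Choose distinct positions \(i,i'\) uniformly at random. Let the array \(U^t\) have the entries \((0,a)\) at \(i\) and \((t,b)\) at \(i'\). Let \(\bar U^t\) have the entries \((t,a)\) at \(i\) and \((0,b)\) at \(i'\). Fill the other positions with independent copies of the coupling. The two arrays have the same labels, and their distance vectors form a step of length \(t\). Lemma \ref{lem:step} gives
\[\E\,q_n(U^t)-\E\,q_n(\bar U^t)\leq t+\inc(\Q_n).\]
Each expectation involves only one marginal of the coupling, and is a Borel function of \(t\).

Now average over \(t\in[\delta,\delta+h]\) with density proportional to \(t^{d-1}\). By \eqref{eq:profiles}, the entry \((t,b)\) then has the law of \(P_x\) conditioned on \([\delta,\delta+h]\times\{b\}\), an event of probability at least \(\eta ch^d\). By Lemma \ref{lem:plant}, the average of \(\E\,q_n(U^t)\) is within \(\frac12((n-1)\eta ch^d)^{-1/2}\) of \(m_n(x,a)\). The same holds for \(\bar U^t\) and \(m_n(y,b)\).
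\end{proof}
The last term depends on \(n\) only through \((n-1)c\), the expected number of instances similar to a deep point. Narrowing the relation as the dataset grows therefore does not help, as long as this number tends to infinity.

\subsection{Optimal quantifiers}
For \(U,A\in\fpwset(X_n)\), let \(M(U,A)\) be the Lebesgue measure of the set of all \(\alpha\in[0,\delta]\) such that
\begin{equation}\label{eq:vote}
\sum_{k:\,U(k)>\alpha}A(k)\ >\sum_{k:\,U(k)>\delta-\alpha}(1-A(k)).
\end{equation}
This is a majority vote in which examples and counterexamples are cut at opposite levels, a device familiar from Gl\"ockner's three-valued cuts \cite{glockner}. It can be evaluated by sorting. For \(0\leq\varepsilon\leq\theta\), we define
\[\Q^\varepsilon_n(U,A)=\frac{\theta-\varepsilon}{2}+\Big(1+\frac\varepsilon\delta\Big)M(U,A).\]
As \(M\) runs from \(0\) to \(\delta\), this runs from \((\theta-\varepsilon)/2\) to \(1-(\theta-\varepsilon)/2\).

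\begin{prop}\label{prop:upper}
We have \(\inc(\Q^\varepsilon_n)\leq\varepsilon\) for every \(n\), and \(\Err(\Q^\varepsilon)=(\theta-\varepsilon)/2\).
\end{prop}
\begin{proof}
The left side of \eqref{eq:vote} is non-increasing in \(\alpha\) and the right side is non-decreasing, so its solutions form an initial segment of \([0,\delta]\). Let \(U=Ry\), \(U'=Rx\) and \(t=1-R(x,y)\), so that \(\|U-U'\|_\infty\leq t\). If \(\alpha\geq t\) solves \eqref{eq:vote} for \(U\), then \(\alpha-t\) solves it for \(U'\). Hence \(\Delta=M(U,A)-M(U',A)\) is at most \(\min(t,\delta)\), and
\[\Q^\varepsilon_n(U,A)-\Q^\varepsilon_n(U',A)-t=(\Delta-t)+\varepsilon\Delta/\delta\leq\varepsilon.\]

Next, take a \((d,\eta)\)-problem, a point \(x\), a label \(a\) and \(\alpha\in(0,\delta)\). Put \(\beta=\nu(B(x,1))>0\). On the view \(V_n(x,a)\), the two sides of \eqref{eq:vote}, divided by \(n\), converge in probability to
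\[\Prob(\rho(x,Z)<1-\alpha,\ Y=1)\qquad\text{and}\qquad\Prob(\rho(x,Z)<\theta+\alpha,\ Y=0).\]
Both radii lie strictly between \(\theta\) and \(1\), and \(B(x,1)\) lies in the class of \(x\). So the probability involving the label \(C(x)\) exceeds \((1-\eta)\theta^d\beta=\eta\beta\), while the other one is at most \(\eta\beta\). The probability that \eqref{eq:vote} holds thus tends to \(C(x)\). Integrating over \(\alpha\) gives \(\E M\to\delta C(x)\), and hence \(\E|q_n(V_n(x,a))-C(x)|\to(\theta-\varepsilon)/2\).
\end{proof}

\begin{thm}\label{thm:main}
Let \(\tnorm=\tnorm_L\), \(d\geq1\), \(0<\eta<1/2\), \(\theta=(\eta/(1-\eta))^{1/d}\) and \(0\leq\varepsilon\leq\theta\). Suppose that \(\varepsilon=0\) or \(\theta\geq1/2\). Then
\[\min_{\inc(\Q)\leq\varepsilon}\err(\Q)=\min_{\inc(\Q)\leq\varepsilon}\Err(\Q)=\frac{\theta-\varepsilon}{2},\]
and both minima are attained by \(\Q^\varepsilon\). In particular, the smallest error of a granular model is \(\theta/2\), and if \(\theta\geq1/2\), then every model satisfies \(2\err(\Q)+\inc(\Q)\geq\theta\).
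\end{thm}
\begin{proof}
By Proposition \ref{prop:upper} and \(\err\leq\Err\), it suffices to show that \(\inc(\Q)\leq\varepsilon\) implies \(\err(\Q)\geq(\theta-\varepsilon)/2\). Take a two-body problem with deep points \(x\in\Omega_1\) and \(y\in\Omega_0\), and put
\[\Delta_n=\max_{a,b}\big(m_n(x,a)-m_n(y,b)\big).\]
We claim that \(\limsup_n\Delta_n\leq\delta+\varepsilon\). If \(\theta\geq1/2\), this follows from Proposition \ref{prop:lower} by letting \(n\to\infty\) and then \(h\to0\). If \(\varepsilon=0\), taking expectations in Proposition \ref{prop:couple} gives \(\limsup_n\Delta_n\leq W(x,y)+13h\) for all \(h>0\), and \(W(x,y)\leq\delta\) by Lemma \ref{lem:close}.

The deep points of each body have measure \(\kappa/2\) and share one profile. By \eqref{eq:view},
\[\E\,\frac1n\sum_k|L_n(k)-C(Z_k)|\geq\frac\kappa2\Big(1-\max_am_n(x,a)\Big)+\frac\kappa2\min_bm_n(y,b)=\frac\kappa2(1-\Delta_n).\]
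Hence \(\err(\Q)\geq\kappa(\theta-\varepsilon)/2\), and we let \(\kappa\to1\).
\end{proof}

The condition \(\theta\geq1/2\) reads \(d\geq\log_2((1-\eta)/\eta)\). For \(5\%\) noise it holds from five attributes onwards. Table \ref{tab} lists some values of the optimal error of granular models.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
 & \(d=3\) & \(d=10\) & \(d=30\) & \(d=60\)\\\hline
\(\eta=0.01\) & 0.108 & 0.316 & 0.429 & 0.463\\
\(\eta=0.05\) & 0.187 & 0.372 & 0.453 & 0.476\\
\(\eta=0.20\) & 0.315 & 0.435 & 0.477 & 0.489
\end{tabular}
\caption{The smallest error \(\theta/2\) of a granular model. The constant \(1/2\) has error \(0.5\).}
\label{tab}
\end{table}

The theorem concerns membership degrees, which are the strengths of the induced rules. It does not rule out correct classification: thresholding \(\Q^0\) at \(1/2\) recovers \(C\) in the limit, with a margin of \(\delta/2\).

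The last two terms in Proposition \ref{prop:lower} are small only when \(n\) is exponentially large in \(d\). For well-behaved granular models, the obstruction is present at every sample size. Call a model \emph{proportional} if each \(\Q_n\) is continuous in its first argument and repeating every entry of an array twice does not change its value. OWA-based FRS generated by a fixed regular increasing monotone quantifier are proportional.

\begin{cor}
Let \(\Q\) be granular and proportional, and let \(x\in\Omega_1\) and \(y\in\Omega_0\) be deep points of a two-body problem. Then \(m_n(x,a)-m_n(y,a)\leq\delta\) for both labels \(a\) and every \(n\).
\end{cor}
\begin{proof}
Couple the two views by placing \((0,a)\) at the same position and using the quantile coupling elsewhere. By Lemma \ref{lem:close}, their distances differ by at most \(\delta\). Repeat every entry twice, and replace the second copy of this entry \((0,a)\) by \((t,a)\) in both arrays. By Lemmas \ref{lem:step} and \ref{lem:chain}(a), the values of the new arrays differ by at most \(\delta+4t\). Let \(t\to0\) and take expectations.
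\end{proof}

\section{Granularity on average and with data-dependent measures}\label{sec:other}
In this section, we examine two ways of escaping Theorem \ref{thm:main}. The first is to require consistency only on average. The second is to let the quantifier depend on the dataset.

\subsection{Mean inconsistency}
The quantity \(\inc(\Q)\) refers to the worst element of the worst dataset, whereas the experiments in \cite{source} average over the instances. For a source \(S\), we accordingly put
\[\minc_S(\Q)=\liminf_n\ \E\,\frac1n\sum_{k=1}^n\big[L_n(k)-\apr_{R_n}(L_n)(k)\big].\]

\begin{thm}\label{thm:mean}
Let \(\tnorm=\tnorm_L\), \(d\geq2\) and \(0<\eta<1/2\). There is a source \(S\), uniform on two cubes in \(\mathbb{R}^d\), with \(\rho(x,y)=\min(1,\|x-y\|_1)\) and deterministic labels, such that every model satisfies
\[\Err(\Q)+\minc_S(\Q)\geq\frac12-\sqrt{\frac{2\ln(1/\eta)}{d-1}}.\]
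\end{thm}
\begin{proof}
Put \(s=1-\eta^{1/(d-1)}\) and \(\tau=\sqrt{2s}\). Since \(s<\ln(1/\eta)/(d-1)\), the square root in the statement equals \(\tau+\gamma\) for some \(\gamma>0\). We may assume \(\tau+\gamma<1/2\).

Let \(\Omega_0=[0,2N\tau]^d\), and let \(\Omega_1\) be its translate by \(2N\tau+2\) along the second axis. We take for \(p\) the indicator of the striped set
\[H=\{z\in\Omega:\lfloor z_1/\tau\rfloor\text{ is even}\},\]
so both labels have probability \(1/2\). Call \(x\) \emph{good} if it is deep and \(x_1\) is at distance at least \(s\) from \(\tau\mathbb{Z}\). With \(e_1\) the first unit vector, let \(\Gamma\) be the set of all \(x\in H\) such that \(x\) and \(x+\tau e_1\) are good. As \(N\to\infty\), we have \(\nu(\Gamma)\to(1-2s/\tau)/2=(1-\tau)/2\). Fix an integer \(N\) with \(\nu(\Gamma)\geq(1-\tau-\gamma)/2\).

We first show that a good point \(x\) cannot tell the stripes from label noise. Let \(\xi\) be uniform on the unit sphere of \(\|\cdot\|_1\). Then \((|\xi_1|,\dots,|\xi_d|)\) is uniform on the simplex, so for \(r<1\),
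\[\sigma(r):=\Prob\big(H(x+r\xi)\neq H(x)\big)\leq\Prob(|\xi_1|\geq s)=(1-s)^{d-1}=\eta.\]
Let \(C\) be the cube for which \(C(x)=H(x)\), and let \(x'\) be the translate of \(x\) in the cube not containing \(x\). Flip the label \(C(z)\) with probability \(\sigma(\rho(x,z))\) on \(B(x,1)\), with probability \(\sigma(\rho(x',z))\) on \(B(x',1)\), and nowhere else. This defines a \((d,\eta)\)-problem in which both labels have probability \(1/2\). Integration in polar coordinates shows that the profiles of \(x\) in this problem and in \(S\) agree on \([0,1)\times\{0,1\}\). As the label probabilities agree too, the profiles are equal, and so are the views.

Write \(e=\Err(\Q)\). It follows that, on the source \(S\),
\[\limsup_n|m_n(x,H(x))-H(x)|\leq e\qquad\text{for every good }x.\]
The set \(\Gamma'=\Gamma+\tau e_1\) is disjoint from \(H\). By \eqref{eq:view} and Fatou's lemma,
\[\liminf_n\E\,\frac1n\sum_{Z_k\in\Gamma}L_n(k)\geq(1-e)\nu(\Gamma),\qquad\limsup_n\E\,\frac1n\sum_{Z_l\in\Gamma'}L_n(l)\leq e\,\nu(\Gamma).\]

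Partition \(\Gamma\) into finitely many Borel cells of diameter at most \(\gamma\). As far as possible, pair the instances in each cell with distinct instances in its translate by \(\tau e_1\). A cell and its translate have the same measure, so the expected number of unpaired instances is \(O(\sqrt n)\). If \(k\) is paired with \(l\), then
\[\apr_{R_n}(L_n)(k)\leq L_n(l)+\tau+\gamma.\]
All terms in the definition of \(\minc_S\) are non-negative. Keeping those with \(Z_k\in\Gamma\), we obtain
\[\minc_S(\Q)\geq\nu(\Gamma)\max(0,1-2e-\tau-\gamma)\geq\frac12-e-\tau-\gamma.\qedhere\]
\end{proof}
The constant model \(1/2\) shows that the bound is asymptotically sharp as \(d\to\infty\). For \(d=60\) and \(\eta=0.2\) it exceeds \(0.26\), whereas the mean inconsistencies reported in \cite{source} are below \(0.005\). At these parameters, no model with a small pointwise error can keep its mean inconsistency that low on all sources.

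\subsection{Choquet- and Sugeno-based fuzzy rough sets}
These lower approximations are the Choquet and Sugeno integrals of \(\imp(Ry,A)\) with respect to a monotone measure. For \(\tnorm_L\), they are granularly representable for every measure \cite{source}. If the measure is fixed in advance, they do not even reach the optimal pointwise error \(\theta/2\).

\begin{prop}
If \(\Q_n(U,A)\) depends only on \(\imp(U,A)\), then \(\Err(\Q)\geq1/2\).
\end{prop}
\begin{proof}
Modify the two-body problem by giving \(\Omega_1\) mass \(1-\eta\) and \(\Omega_0\) mass \(\eta\), each spread uniformly. This is still a \((d,\eta)\)-problem, and the instances with label \(0\) now have the same density in both bodies. The variable \(\imp(1-\rho(x,Z),Y)\) equals \(\rho(x,Z)\) if \(Y=0\), and \(1\) otherwise. Its law is therefore the same for all deep \(x\). Hence \(m_n(x,a)=m_n(y,a)\) for deep \(x\in\Omega_1\) and \(y\in\Omega_0\), and the expected errors at these two points add up to \(1\).
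\end{proof}

Theerens, Lenz and Cornelis \cite{choquet} proposed to build the measure from a set \(O\neq X_n\) of outliers. Their simplest choice is \(\mu(E)=1\) if \(X_n\setminus O\subseteq E\), and \(\mu(E)=0\) otherwise. Both integrals then give
\[L_n^\ast(k)=\min_{l\notin O}\imp(R_n(l,k),A_n(l)).\]
In the spirit of Wilson's editing rule \cite{wilson}, let \(O\) consist of the instances \(k\) whose label is not the strict majority label of \(\{l:R_n(l,k)>0\}\). If this is all of \(X_n\), take \(O=\emptyset\) instead.

\begin{thm}\label{thm:escape}
The set \(L_n^\ast\) is always granularly representable. On every \((d,\eta)\)-problem, \(\max_k|L^\ast_n(k)-C(Z_k)|\to0\) in probability.
\end{thm}
\begin{proof}
We have \(L_n^\ast=\apr_{R_n}(A_n\cup O)\), which is granularly representable.

By compactness and full support, \(\beta=\inf_x\nu(B(x,1))>0\). Given \((Z_k,Y_k)\), the votes of the other instances at \(k\) are independent variables in \(\{-1,0,1\}\), with mean at least \((1-2\eta)\beta\) in favour of \(C(Z_k)\). By Hoeffding's inequality and a union bound, with probability tending to one, \(C(Z_k)\) has a strict majority at every \(k\). In that event, \(O\) is exactly the set of mislabelled instances.

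Then \(L_n^\ast(k)=1\) whenever \(Z_k\in C\). If \(Z_k\notin C\), then \(L_n^\ast(k)\) is at most the distance from \(Z_k\) to any correctly labelled instance outside \(C\). For \(0<h<1\), cover the compact set \(\Omega\setminus C\) by finitely many balls of radius \(h\) centred in it. With probability tending to one, each contains a correctly labelled instance, and then \(L_n^\ast(k)\leq2h\) for all such \(k\).
\end{proof}
This does not contradict Theorem \ref{thm:main}, because \(O\) depends on all foresets of \(R_n\).

\section{Conclusion and future work}\label{sec:conclusion}
We have determined how far a fuzzy quantifier, fixed before the data are seen, can combine granular representability with tolerance to label noise. For the \L ukasiewicz t-norm, the best granular model has error exactly \(\frac12(\eta/(1-\eta))^{1/d}\) on \((d,\eta)\)-problems. When \(\theta\geq1/2\), every reduction of this error costs twice as much inconsistency. No weighting of the first argument can change this.

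The cause is that one quantifier must be consistent on all datasets while it sees only one foreset at a time. On regular sources, and for every continuous Archimedean t-norm, this replaces the distance between instances by the smaller distance between their profiles. A measure computed from the whole relation removes the obstruction on \((d,\eta)\)-problems, which gives a theoretical reason to use non-symmetric, data-dependent measures for rule induction.

Several questions remain. We have not determined the exact trade-off when \(\theta<1/2\) and \(0<\varepsilon<\theta\), where Lemma \ref{lem:triangle} does not apply. We also do not know whether Theorem \ref{thm:mean} holds with the mean error in place of the pointwise error. Finally, it would be of interest to extend Theorem \ref{thm:limit} to non-Archimedean t-norms and to fuzzy decision attributes.

\end{document}
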